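# Dr Jekyll without Mr Hyde: How Much Replay Can a Softmax Actor Afford?

Claude

*Autonomous unpublished manuscript*

## Abstract

Laroche and Tachet des Combes proved that softmax policy updates reach optimality under any state densities that give every state infinite total weight. Their agent relies on a second, exploratory policy to supply the states. Without that policy, updates compete with exploration, because they remove the randomness that would have found new states. We ask how much update weight a state visited $n$ times can absorb.

With $K$ actions, a weight of $n^\alpha$ is safe in every MDP and for every order of replay if and only if $\alpha\le 1/(1+\frac12+\dots+\frac1{K-1})$. The exponent comes from a sharp lower bound on softmax action probabilities that holds for every bounded critic. For almost every reward function, the answer does not depend on $K$: a weight $\varphi(n)$ is safe if and only if $\sum_n1/\varphi(n)=\infty$.

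Uniform replay of the whole history at a constant learning rate exceeds even this budget. On the chain domain, it stays suboptimal forever with probability exponentially close to one, even with an exact critic. Discarding any fixed fraction of the oldest data restores almost sure convergence.

## 1 Introduction

Many actor-critic algorithms store past states and update their policy on them again later. Laroche and Tachet des Combes [1] gave this practice a theory by studying the update

$$U(\theta,d)\doteq\sum_{s}d(s)\sum_a q_\pi(s,a)\nabla_\theta\pi(a|s),\qquad \theta\leftarrow\theta+\eta\,U(\theta,d), \tag{1}$$

for an arbitrary state density $d$. They showed that the values converge to optimality whenever the weights $\eta d(s)$ sum to infinity in every state. In that theory, extra weight never endangers convergence. A state can only be replayed after it has been seen, however, so their agent pairs the learning policy (Dr Jekyll) with an exploratory one (Mr Hyde).

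On-policy softmax learners have since been shown to explore enough by themselves [4, 5]. This suggests keeping the replay and dropping Mr Hyde. The weights then face an upper limit as well as a lower one: a state that is replayed too much stops trying its unpromising actions. Our question is where this limit lies.

We answer it in three steps.

- We determine how fast the softmax update can suppress an action. After a total weight $T$, each of the $K$ actions still has probability $\Omega(T^{-H_{K-1}})$, where $H_j\doteq1+\frac12+\dots+\frac1j$. The exponent is optimal.
- We deduce that the largest safe power budget is $n^{1/H_{K-1}}$. For MDPs without ties, we obtain the exact criterion $\sum_n1/\varphi(n)=\infty$.
- We show that an ordinary buffer that keeps all its data gives weight of order at least $n^2$ to some rarely visited states. It therefore ends exploration. Forgetting old data or slowly decreasing the learning rate repairs this.

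Section 2 establishes the budgets and discusses earlier work. Section 3 treats replay buffers, and Section 4 concludes. Full proofs are in App. A.

## 2 Theoretical analysis

We consider a finite MDP $\langle\mathcal S,\mathcal A,p,p_0,r,\gamma\rangle$ with $K\doteq|\mathcal A|\ge2$ and $\gamma\in(0,1)$. Every state is reachable from the support of $p_0$. Missing mass in $p(\cdot|s,a)$ stands for termination. We write $\mathcal J(\pi)\doteq\sum_sp_0(s)v_\pi(s)$, and a star denotes optimal quantities.

The agent starts from $S_1\sim p_0$, and at time $t$ it plays $A_t\sim\pi_t(\cdot|S_t)$. The trajectory continues to $s'$ with probability $\gamma p(s'|S_t,A_t)$ and otherwise restarts from $p_0$. The policy is $\pi(a|s)\propto e^{\theta_{s,a}}$, with $\theta=0$ initially.

Between two actions, a *replay rule* applies finitely many updates in states already visited. It may choose them from the whole history. In each state, an update is (1) with weight $w=\eta d(s)\in[0,\eta_\top]$ and with a critic $\mathring q$ in place of $q_\pi$:

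$$\theta_{s,a}\leftarrow\theta_{s,a}+w\,\pi(a|s)\,\mathrm{adv}(s,a),\qquad \mathrm{adv}(s,a)\doteq\mathring q(s,a)-\sum_{a'}\pi(a'|s)\mathring q(s,a'). \tag{2}$$

The critic may change arbitrarily, provided its entries in a state differ by at most $B$. We set $b\doteq\eta_\top B$. Let $n_t(s)$ be the number of visits to $s$ before time $t$. Let $T_t(s)$ be the total weight applied in $s$ before $A_t$ is drawn.

We keep the labels of [1] for the following assumptions and conditions.

- **A1.** The critic is exact: $\mathring q=q_\pi$ at every update.
- **C4.** $T_t(s)\to\infty$ in every state.
- **C4-s.** $\liminf_tT_t(s)/t>0$ in every state.
- **C6.** Every state-action pair is played infinitely often.
- **A8.** Every state has a unique optimal action.

A *budget* is a nondecreasing unbounded function $\varphi:\{1,2,\dots\}\to[1,\infty)$. We add two items.

- **C9.** In every state visited infinitely often, $T_t(s)\to\infty$ and $T_t(s)=O(\varphi(n_t(s)))$. The implied constant may be random.
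- **A10.** There are no ties: $q_\sigma(s,a)\ne v_\sigma(s)$ for every deterministic policy $\sigma$, state $s$ and action $a\ne\sigma(s)$.

A10 implies A8. It holds for almost every reward table, because each difference $q_\sigma(s,a)-v_\sigma(s)$ is linear in $r$, with coefficient 1 on $r(s,a)$.

We call a budget *safe* for a class of MDPs if, under A1 and in every MDP of the class, every replay rule that almost surely satisfies C9 has $v_{\pi_t}\to v_\star$ almost surely.

### 2.1 Action probabilities

Against a fixed critic, a bad action has probability of order $1/T$. A changing critic can make it much smaller.

**Theorem 1 (Harmonic lower bound).** *For every critic and replay rule, and for $1\le j<K$, the $(j+1)$-th largest entry of $\pi_t(\cdot|s)$ is at least*

$$\frac1K\Big(1+e^{3b}KB\,T_t(s)\Big)^{-H_j}.$$

*None of the exponents $H_j$ can be lowered, even under A1 and with constants depending on the MDP and the rule.*

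*Proof sketch.* Let $G_j$ be the mean of the $j$ largest logits minus the next one. The sum of the logits is conserved, so $G_j$ can grow only when one of the lower logits falls. These move at speed $O(e^{-G_j})$, which gives $G_j\le\log T+O(1)$. The distance from the largest logit to the $(j+1)$-th is $G_j+\sum_{i<j}G_i/(i+1)$, and these coefficients sum to $H_j$. ∎

### 2.2 Convergence properties

**Theorem 2 (Safe budgets in all MDPs).** *The budget $n^\alpha$, $\alpha>0$, is safe for the MDPs with $K$ actions if and only if $\alpha\le1/H_{K-1}$. More precisely:*

*(a) Suppose that $\sum_n\varphi(n)^{-H_{K-1}}=\infty$. For every critic, almost surely, C9 implies C4 and C6. Under A1, it also implies $v_{\pi_t}\to v_\star$.*

*(b) Suppose that $\alpha>1/H_{K-1}$, and fix $\gamma$, $\eta_\top$ and $\zeta>0$. There are an MDP with $K+1$ states satisfying A8 and a replay rule with the following properties under A1. The rule keeps $T_t(s)\le n_t(s)^\alpha$ and almost surely satisfies C9. With probability at least $1-\zeta$,*

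$$\mathcal J(\pi_t)\le\mathcal J_\star-\gamma/K\quad\text{for all }t.$$

*Proof sketch.* Part (a) follows from Thm. 1 and the conditional Borel–Cantelli lemma.

For (b), we give the root $K-1$ suboptimal actions with the same optimal value. The order in which their successors are replayed decides which of them currently looks best. The rule separates them one at a time, which makes all the $G_j$ nearly maximal together. The agent then collects data. Once the budget has grown, the rule merges these actions again, pushes the optimal action further down, and repeats. ∎

The critical exponents for $K=2,3,4,5$ are $1,\frac23,\frac6{11},\frac{12}{25}$, and they decay like $1/\ln K$. The dependence on $K$ is entirely due to ties.

**Theorem 3 (Safe budgets without ties).** *For every $K\ge2$, a budget $\varphi$ is safe for the MDPs with $K$ actions that satisfy A10 if and only if*

$$\sum_n\frac1{\varphi(n)}=\infty.$$

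*Proof sketch.* The difficulty is that abandoned states keep arbitrary mixed policies, so the limiting values may have ties even under A10. We show that at most one greedy action per state is played infinitely often. By Thm. 1 with $j=1$, a second action is played infinitely often, and it must be strictly worse. Every other action is then at least as likely as this one, up to a constant. ∎

These results have two consequences.

<u>One policy can satisfy both C4 and C6:</u> These are the two requirements that [1] places on an actor-critic. An agent meets both by keeping a visit counter in each state and topping up the weight to $n_t(s)^{1/H_{K-1}}$. It needs no exploration policy, bonus or regularizer, and no accuracy from its critic.

<u>The timing of updates matters:</u> Applying a unit weight immediately after each visit converges in every MDP (Rem. 1 in App. A). For $K\ge3$, Thm. 2(b) with $\alpha=1$ shows that spending at most a unit weight per visit, but later, can fail.

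### 2.3 Related work

The convergence theorems for exact softmax updates assume that the updates reach every state, either through $p_0$ [2, 3] or through C4 [1]. Off-policy actor-critic analyses such as [10, 11] assume that the behaviour policy covers the state-action space. Here that coverage must be produced by the policy being updated.

The closest results concern on-policy learning. Mei et al. [4] prove that the softmax gradient bandit converges for every constant learning rate, and Robertson et al. [5] extend this to REINFORCE in finite-horizon MDPs. The idea of first finding two actions that are played infinitely often comes from [4]. The committal rate of [6] explains why on-policy updates that commit faster than $1/t$ can fail. All three papers use each sample once, as it arrives. We allow any amount and order of replay, although we use expected updates where they use sampled ones. Propagating exploration from state to state by Borel–Cantelli goes back at least to Singh et al. [7].

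Li et al. [8] slow down policy gradient by keeping two actions nearly tied and then separating them. Their blow-up exponent $1.5$ equals $H_2$. Our construction nests this mechanism across $K$ actions and repeats it indefinitely in one MDP, and Thm. 1 shows that no mechanism suppresses an action faster. Slow unlearning with two actions is studied in [9]. The coordinates $e^{-\theta}$ in our proofs are familiar from reparametrizations of mirror descent [12].

Large buffers and heavy replay of early data have been observed to hurt in experiments [13, 14]. The failure below requires neither function approximation nor critic error.

## 3 Dr Jekyll alone: replay buffers

A *buffer rule* has deterministic sizes $1\le M_t\le t$ and learning rates $\eta_t\le\eta_\top$. After transition $t$, it draws one of the last $M_t$ time steps uniformly and applies weight $\eta_t$ in the state visited at that step.

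We call the case $M_t=t$, $\eta_t=\eta>0$ *full replay*. Up to our restart convention, this is the actor of Alg. 1 in [1] with Mr Hyde switched off.

### 3.1 Full replay ends exploration

Let $\mathcal S_\star$ be the set of states that the optimal policy can reach from $p_0$.

**Theorem 4 (End of exploration).** *Assume A1, A8 and $\mathcal S_\star\ne\mathcal S$.*

*(a) For every replay rule, the probability that C4-s and C6 both hold is zero.*

*(b) Under full replay, C6 fails almost surely.*

*Proof sketch.* A state just outside $\mathcal S_\star$ is visited $n\asymp\log t$ times. Full replay gives it a weight of order $\sum_{i\le t}(\log i)/i\asymp n^2$. Its suboptimal actions then have summable probabilities. ∎

Condition C4-s is what [1] recommends for fast planning. Part (a) shows that an agent following this recommendation needs a source of exploration other than its softmax policy.

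The loss of exploration also costs optimality. Take the chain of [1] with $L$ decision states $s_0,\dots,s_{L-1}$ and initial state $s_0$, rescaled as follows. Quitting pays 1 and terminates. Continuing pays 0 and moves to the next state, except in $s_{L-1}$, where it pays $1/(\beta\gamma^{L-1})$ and terminates. Here $\beta\in(0,1)$, so $\mathcal J_\star=1/\beta$. This MDP satisfies A10.

**Theorem 5 (Failure on the chain).** *Assume A1 and full replay. There are $c,C>0$ depending only on $(\beta,\gamma,\eta)$ such that, with probability at least $1-Ce^{-cL}$,*

$$\mathcal J(\pi_t)\le\beta\mathcal J_\star\quad\text{for all }t.$$

### 3.2 Restoring convergence

Under full replay, every sample eventually receives infinite weight. Each of the following changes bounds its expected weight.

**Theorem 6 (Convergent buffers).** *Assume A1 and A10. Then C4 and C6 hold and $v_{\pi_t}\to v_\star$ almost surely in each of these cases:*

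1. *$\eta_t=\eta>0$ and $M_t=\min(t,M)$ for some $M\ge1$;*
2. *$\eta_t=\eta>0$ and $M_t=\lceil\lambda t\rceil$ for some $\lambda\in(0,1)$;*
3. *$M_t=t$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t/t<\infty$.*

On a long chain, keeping the latest 99% of the data therefore succeeds with probability one, while keeping all of it almost always fails. Case 3 allows rates that decay as slowly as $\eta_\top/\log^2(t+2)$.

## 4 Contributions and limitations

<u>Contributions:</u> We determined how much update weight a softmax actor can receive while remaining its own explorer. The critical exponent is $1/H_{K-1}$ over all MDPs, and the exact criterion without ties is $\sum_n1/\varphi(n)=\infty$. Full replay violates both, and simple changes to the buffer restore convergence.

<u>Limitations and future work:</u> The analysis is tabular and concerns expected updates. The convergence results are asymptotic and promise no practical learning time. With an inexact critic we prove C4 and C6, but not optimality. The rule in Thm. 2(b) is tailored to its MDP and applies updates in bursts. We have not classified budgets that exceed $n^{1/H_{K-1}}$ only by subpolynomial factors and fail the test of Thm. 2(a). Decreasing learning rates with $\sum_t\eta_t/t=\infty$ are also left open.

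## A Theoretical results

### A.1 Preliminaries

We use two published facts.

**Monotonicity** ([1], Thm. 1 and Cor. 1). Under A1, an update (2) with nonnegative weights decreases no entry of $v_\pi$ or $q_\pi$. Along any sequence of updates, these therefore converge to limits $v_\infty$ and $q_\infty$. We write $\Delta(s,a)\doteq v_\infty(s)-q_\infty(s,a)$.

**Lévy's lemma** (see [15]). Let $(X_t)$ be adapted, nonnegative and uniformly bounded. Almost surely, $\sum_tX_t$ and $\sum_t\mathbb E[X_t|\mathcal F_{t-1}]$ converge or diverge together. When they diverge, the ratio of their partial sums tends to 1.

Note also that (2) preserves $\sum_a\theta_{s,a}=0$ and moves $\theta_{s,a}$ by at most $wB\pi(a|s)\le b$.

**Lemma 1.** *Consider any sequence of updates that gives a state $s$ infinite total weight. Index the updates of $s$ by $k$ and drop $s$ from the notation.*

*(i) For every critic and action, $\sum_kw_k\pi_k(a)=\infty$.*

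*(ii) Under A1, $\Delta(a)\ge0$ for all $a$. If $\Delta(a)>0$, then $\pi_k(a)\to0$ and $\pi_k(a)=O(\pi_k(a'))$ for every $a'$.*

*(iii) Under A1, if only one action has $\Delta=0$, then every other action satisfies $T_k\pi_k(a)\to1/(K\Delta(a))$.*

*Proof.* Set

$$y_k(a)\doteq e^{-\theta_k(a)},\qquad Z_k\doteq\sum_ae^{\theta_k(a)},\qquad h_k\doteq w_k/Z_k,\qquad u_k\doteq\sum_{i<k}h_i.$$

Then $\prod_ay_k(a)=1$, $Z_k\ge K$ and $\pi_k(a)=1/(Z_ky_k(a))$. Let $\psi(x)\doteq(1-e^{-x})/x$, with $\psi(0)=1$. It takes values in $[e^{-b},e^b]$ on $[-b,b]$. The update reads

$$y_{k+1}(a)-y_k(a)=-h_k\,\mathrm{adv}_k(a)\,\psi\big(w_k\pi_k(a)\mathrm{adv}_k(a)\big). \tag{3}$$

In particular $y_k(a)\le1+e^bBu_k$.

If $u_k$ were bounded, all $y_k(a)$ would be bounded above. Their product is 1, so they would also be bounded away from zero. Then $Z_k$ would be bounded, contradicting $\sum_kw_k=\infty$. Hence $u_k\to\infty$. Part (i) follows from $w_k\pi_k(a)\ge h_k/(1+e^bBu_k)$.

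Under A1, $\mathrm{adv}_k(a)\to-\Delta(a)$. If $\Delta(a)<0$, then (3) would make $y_k(a)$ negative, so $\Delta\ge0$. Since $\sum_a\pi_k(a)\mathrm{adv}_k(a)=0$, we get $\sum_a\pi_k(a)\Delta(a)\to0$. Thus $\pi_k(a)\mathrm{adv}_k(a)\to0$ for every $a$, the factor $\psi$ tends to 1, and

$$y_k(a)/u_k\to\Delta(a).$$

As $\pi_k(a)/\pi_k(a')=y_k(a')/y_k(a)$, this proves (ii).

For (iii), let $a_\star$ be the action with $\Delta=0$ and let $P\doteq\prod_{a\ne a_\star}\Delta(a)$. Then $Z_k\sim1/y_k(a_\star)\sim Pu_k^{K-1}$. The increments $h_k$ are bounded, so $T_k=\sum_{i<k}Z_ih_i\sim Pu_k^K/K$. Finally, $\pi_k(a)\sim1/(P\Delta(a)u_k^K)$. ∎

Under A1 and C4, part (ii) gives $v_\infty(s)\ge r(s,a)+\gamma\sum_{s'}p(s'|s,a)v_\infty(s')$ for all pairs. Hence $v_\infty=v_\star$, as in Thm. 2 of [1].

Now fix a deterministic, positive, nonincreasing sequence $(c_t)$ with $\sum_tc_t=\infty$. We take $c_t=1$ everywhere except in case 3 of Thm. 6. Call a state $s$ *recurrent* if $\sum_tc_t\mathbf 1[S_t=s]=\infty$. Call a pair $(s,a)$ recurrent if $\sum_tc_t\mathbf 1[S_t=s]\pi_t(a|s)=\infty$.

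**Lemma 2.** *Almost surely, the states in the support of $p_0$ are recurrent, recurrent pairs are played infinitely often, and all their possible successors are recurrent. Consequently, if all pairs at recurrent states are recurrent, then all states are recurrent and C6 holds.*

*Proof.* Each step lands in $s$ with conditional probability at least $(1-\gamma)p_0(s)$, so Lévy's lemma gives the first claim.

For a recurrent pair, it gives $\sum_tc_t\mathbf 1[S_t=s,A_t=a]=\infty$. Replacing $c_t$ by $c_{t+1}$ lowers the partial sums by at most $c_1$. A further application shows that every $s'$ with $p(s'|s,a)>0$ is recurrent. The last claim follows from reachability. ∎

### A.2 Proof of the bound in Theorem 1

For a vector $\theta\in\mathbb R^K$ with zero sum, let $m_j$ be the mean of its first $j$ entries, and set

$$G_j\doteq m_j-\theta_{j+1}=-\frac1j\sum_{i>j}\theta_i-\theta_{j+1}. \tag{4}$$

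Since $m_i-m_{i+1}=G_i/(i+1)$,

$$\theta_1-\theta_{j+1}=G_j+\sum_{i<j}\frac{G_i}{i+1}. \tag{5}$$

The coefficients on the right sum to $H_j$.

Apply this to the logits of one state, sorted in decreasing order before and after each update. Consider an update of weight $w$. We claim that the $i$-th largest logit falls by at most $wBe^b\pi_i$.

Take $l\le i$. If $\theta_l-\theta_i\ge b$, the updated logit of action $l$ is still at least $\theta_i$. Otherwise $\pi_l\le e^b\pi_i$, and the updated logit is at least $\theta_i-wBe^b\pi_i$. At least $i$ of the updated logits thus satisfy this lower bound, which proves the claim.

For $i>j$ we have $\pi_i\le\pi_{j+1}\le e^{-G_j}$. By the second expression in (4), $G_j$ increases by at most $KwBe^be^{-G_j}$. By the first expression, it increases by at most $2b$. Therefore $e^{G_j}$ increases by at most $e^{3b}KBw$.

Summing over the updates gives $e^{G_j}\le1+e^{3b}KBT$. The bound now follows from (5) and $\pi_1\ge1/K$. Sharpness follows from (8) below. ∎

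### A.3 Sufficiency in Theorems 2 and 3

*Proof of Thm. 2(a).* On C9, Thm. 1 shows that each action of a recurrent state has probability at least $c\,\varphi(n)^{-H_{K-1}}$ at the $(n+1)$-th visit, for a random $c>0$. So every pair at a recurrent state is recurrent. Lemma 2 gives C6, and C9 then gives C4. Under A1, optimality follows. ∎

**Lemma 3.** *Assume A1 and A10. Almost surely, if every recurrent state satisfies*

$$T_t(s)\to\infty\qquad\text{and}\qquad\sum_t\frac{c_t\mathbf 1[S_t=s]}{1+T_t(s)}=\infty, \tag{6}$$

*then C4 and C6 hold and $v_\infty=v_\star$.*

*Proof.* Let $\mathcal R$ be the set of recurrent states. For $s\in\mathcal R$, Lemma 1(ii) shows that the actions with $\Delta(s,a)=0$ have total probability tending to 1. One of them, say $\sigma(s)$, therefore forms a recurrent pair with $s$. Extend $\sigma$ arbitrarily outside $\mathcal R$.

By Lemma 2, $\mathcal R$ is closed under $\sigma$. On $\mathcal R$, the function $v_\infty$ solves the Bellman equation of $\sigma$, so it equals $v_\sigma$ there. Every recurrent pair has all its successors in $\mathcal R$, so it satisfies $q_\infty(s,a)=q_\sigma(s,a)$. By A10 and Lemma 1(ii), every recurrent pair with $a\ne\sigma(s)$ thus has $\Delta(s,a)>0$.

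Such a pair exists at each $s\in\mathcal R$. Indeed, $1-\pi_t(\sigma(s)|s)$ is at least the second largest action probability. By Thm. 1, this is at least $c/(1+T_t(s))$, and (6) applies.

By Lemma 1(ii), every action at $s$ is at least as likely as this second action, up to a constant. So all pairs at $s$ are recurrent. Lemma 2 gives $\mathcal R=\mathcal S$ and C6, and (6) gives C4. ∎

With $c_t=1$, condition (6) follows from C9 and $\sum_n1/\varphi(n)=\infty$. This proves sufficiency in Thm. 3.

**Remark 1.** Suppose a fixed weight $\eta>0$ is applied in $S_t$ immediately after each transition. The $k$-th visit to a state and its $k$-th update then use the same action probabilities. Lemmas 1(i) and 2 give C4 and C6 in every MDP. This is the counterpart of [4, 5] for expected updates, and we record it only for comparison.

### A.4 Necessity in Theorems 2 and 3

*Necessity in Thm. 3.* Suppose that $\sum_n1/\varphi(n)<\infty$. In the initial state $s_0$, action $a_K$ pays 0 and leads to a state $x$. The other actions terminate with distinct rewards in $(0,\gamma)$. In $x$, all actions terminate, with distinct rewards of mean 0 and maximum 1. A generic choice of these rewards satisfies A10.

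After each visit, top up the weight of the visited state to $\varphi(n)$ by a fixed sequence of steps. Until $a_K$ is played in $s_0$, the policies follow a deterministic sequence in which $x$ is never updated. By Lemma 1(iii), $a_K$ has probability $O(1/\varphi(n))$ at the $(n+1)$-th visit along this sequence. These probabilities are summable and smaller than 1, so with positive probability $a_K$ is never played. The return then stays bounded away from $\mathcal J_\star=\gamma$. ∎

*Proof of Thm. 2(b).* Write $H\doteq H_{K-1}$. Choose $\delta\in(0,\frac1{2K})$ with $H(1-K\delta)>1/\alpha$. Below, $C$ denotes constants depending only on $K$ and $\gamma$.

<u>The MDP.</u> The states are $s_0,z_1,\dots,z_{K-1},x$, and $p_0$ is uniform on all of them except $x$.

- In $s_0$ all rewards are 0. Action $a_i$ leads to $z_i$ for $i<K$, and $a_K$ leads to $x$.
- In $z_i$ all actions terminate. The first pays 0 and the others pay $-1$.
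- In $x$ all actions terminate. The first pays 1 and the others pay $-\frac{K+1}{K-1}$.

A8 holds, and $v_\star(s_0)=\gamma$. Let $\ell_i\doteq1-\pi(a_1|z_i)$. As long as $x$ is not updated,

$$q(s_0,a_i)=-\gamma\ell_i\quad(i<K),\qquad q(s_0,a_K)=-\gamma.$$

In that case $v(s_0)\le0$, so $\mathcal J(\pi)\le\mathcal J_\star-\gamma/K$. We first construct a deterministic sequence of updates that never touches $x$, and then decide when to apply it.

<u>Controlling the values.</u> Let $g\ge0$ be the logit of the first action of $z_i$ minus the common logit of the others. Then $e^{-g}/2\le\ell_i\le Ke^{-g}$. An update of weight $w$ raises $g$ by at least $w\ell_i/K$, and therefore raises $e^g$ by at least $w/(2K)$.

By shortening the last step, we can thus lower $\ell_i$ to any prescribed positive level. The total weight spent in $z_i$ is always at most $2K^2/\ell_i$.

<u>Cycles.</u> For $k\ge k_0$, with $k_0$ large, set

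$$\varepsilon_k\doteq e^{-\delta k/2},\qquad L_j\doteq k\big(1-(K-j)\delta\big),\qquad E_k\doteq4K\sum_{l\ge k}\varepsilon_l\le\tfrac12 .$$

Note that $e^{L_j-L_{j+1}}=\varepsilon_k^2$. Define $G_j$ by (4) for the logits of $s_0$, now in the fixed order $a_1,\dots,a_K$. Cycle $k$ starts with $G_1=\dots=G_{K-2}=0$ and $0\le G_{K-1}\le L_{K-1}$. It has three parts:

1. *Closing stages* $j=K-1,\dots,1$, in which $G_j$ is raised to $L_j$.
2. A *pause*.
3. *Opening stages* $j=1,\dots,K-2$, in which $G_j$ is lowered to 0.

At the start of the $i$-th stage of the cycle, we lower each of $\ell_1,\dots,\ell_{K-1}$ to one of the two levels $E_k-2i\varepsilon_k$ and $E_k-(2i-1)\varepsilon_k$. These lie above $E_{k+1}$ and below all earlier levels. The choice controls $D\doteq q(s_0,a_1)-q(s_0,a_{j+1})$:

- In closing stage $K-1$, all take the lower level, so $D\ge\gamma/2\ge\gamma\varepsilon_k$.
- In any other closing stage $j$, only $\ell_{j+1}$ takes the higher level, so $D=\gamma\varepsilon_k$.
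- In opening stage $j$, only $\ell_{j+1}$ takes the lower level, so $D=-\gamma\varepsilon_k$.

We then update $s_0$ with weight $\eta_\top$ until $G_j$ reaches its target, shortening the last step to hit it exactly. During stage $j$, the actions $a_1,\dots,a_j$ have equal logits and equal values. Their logits therefore stay equal.

<u>Cost of a cycle.</u> We prove the following invariant. Between the end of closing stage $l$ and the start of opening stage $l$ (or the end of the cycle, if $l=K-1$),

$$|G_l-L_l|\le\tfrac12. \tag{7}$$

Suppose that (7) has held so far, and consider an update in stage $j$, with $0\le G_j\le L_j+\frac12$. Write $\pi_i\doteq\pi(a_i|s_0)$. All $G_l$ are nonnegative, so by (5) action $a_1$ has the largest logit. Hence

$$\pi_{j+1}\ge\frac{e^{-L_j}}{2K},\qquad\pi_i\le e^{-G_{i-1}}\le2e^{-L_{i-1}}\quad(i>j+1).$$

Let $\xi\doteq\sum_{i>j+1}\pi_i\big(q(s_0,a_1)-q(s_0,a_i)\big)$, so that $|\xi|\le2Ke^{-L_j}\varepsilon_k^2$. The advantage of $a_1$ is $\pi_{j+1}D+\xi$, and that of $a_{j+1}$ is this number minus $D$. Per unit of weight, $G_j$ therefore changes by

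$$\pi_{j+1}D\,(1+\pi_1-\pi_{j+1})+(\pi_1-\pi_{j+1})\,\xi .$$

For large $k_0$, this has the sign of $D$ and modulus at least $\gamma\varepsilon_ke^{-L_j}/(4K)$. So $G_j$ moves monotonically towards its target, and the stage uses weight at most $Cke^{L_j}/\varepsilon_k$.

For $l>j$, the second expression in (4) shows that $G_l$ changes by at most $2Ke^{-L_l}$ per unit of weight. There are fewer than $2K$ stages with $j<l$, so the total drift of $G_l$ is at most

$$Cke^{L_{l-1}-L_l}/\varepsilon_k=Ck\varepsilon_k\le\tfrac12 .$$

This proves (7) by induction over the updates. The target $L_{K-1}$ grows by $1-\delta>\frac12$ per cycle, so the next cycle starts as required.

The weight spent in $s_0$ during cycle $k$ is at most $Cke^{k-\delta k/2}$. The weight spent in $z_i$ up to the end of that cycle is at most $2K^2/E_{k+1}$. For large $k_0$, every state has thus received at most $e^k$ in total by the end of cycle $k$.

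At pause $k$, equations (5) and (7) give

$$\pi(a_{j+1}|s_0)\le e^{H_j/2}\,e^{-kH_j(1-K\delta)}\qquad(1\le j<K). \tag{8}$$

Since $\delta$ can be arbitrarily small, this also proves that the exponents in Thm. 1 are sharp.

<u>The schedule.</u> The agent acts with the uniform policy at first, and afterwards only at pauses. As soon as each of the $K$ initial states has been visited at least $e^{k/\alpha}$ times, the rule performs all the updates up to pause $k$. This keeps $T_t(s)\le n_t(s)^\alpha$.

The expected number of trajectories needed to reach pause $k+1$ is at most $K^2\lceil e^{(k+1)/\alpha}\rceil$, and each visits $s_0$ at most once. By (8) and the choice of $\delta$, the expected total number $\mu$ of visits to $x$ is finite.

Finally, fix an integer $N>\mu/\zeta$. If $x$ is visited $N$ times, abandon the sequence and from then on top up every state to $n_t(s)^\alpha$. In that case C9 holds.

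By Markov's inequality, this switch never happens with probability at least $1-\zeta$. Then $x$ is visited finitely often and is never updated. All other states receive infinite weight, since $G_{K-1}\to\infty$ and $\ell_i\to0$. So C9 holds here too, and the return never exceeds $\mathcal J_\star-\gamma/K$. ∎

### A.5 Replay buffers

*Proof of Thm. 4.* Work on the event C6, intersected with C4-s in case (a). We derive a contradiction outside a null set. Constants $c>0$ may be random, and inequalities are for large $t$.

Under full replay, Lévy's lemma gives

$$T_t(s)\sim\eta\sum_{i<t}n_{i+1}(s)/i \tag{9}$$

in every visited state. So C4 holds in both cases, and $v_\infty=v_\star$. By A8 and Lemma 1(iii), $\pi_t(a|s)\asymp1/T_t(s)$ for every suboptimal action.

The optimal actions have probabilities tending to 1. Applying Lévy's lemma along optimal paths from the support of $p_0$ gives $n_t(s)\ge ct$ on $\mathcal S_\star$. By C4-s or (9), also $T_t(s)\ge ct$ on $\mathcal S_\star$. The number $D_t$ of suboptimal actions played in $\mathcal S_\star$ up to time $t$ is therefore $O(\log t)$.

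Let $O_t$ count the visits outside $\mathcal S_\star$ up to time $t$. A step can land outside $\mathcal S_\star$ only after a suboptimal action in $\mathcal S_\star$, or from outside $\mathcal S_\star$ without a restart. Lévy's lemma gives $(1-o(1))O_t\le\gamma O_t+D_t$. Hence $O_t=O(\log t)$.

Choose $s\notin\mathcal S_\star$ that is a possible successor of a pair $(s',a')$ with $s'\in\mathcal S_\star$. We claim that $T_t(s)\ge c\log^2t$. In case (a), this follows from C4-s. In case (b), $T_t(s')\le\eta t$ gives $\pi_t(a'|s')\ge c/t$. Together with $n_t(s')\ge ct$, partial summation and Lévy's lemma give $n_t(s)\ge c\log t$. The claim then follows from (9).

If the $n$-th visit to $s$ occurs at time $t$, then $n\le O_t=O(\log t)$, so $T_t(s)\ge cn^2$. A suboptimal action of $s$ thus has probability $O(n^{-2})$ at that visit. It is played finitely often, contradicting C6. ∎

*Proof of Thm. 5.* Let $m$ be the largest integer with $(2/\gamma)^m\le\beta(1-\gamma)2^{L-1}$. Then $m<L$, and $m$ grows linearly in $L$. By enlarging $C$, we may assume $m\ge2$. Under the uniform policy,

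$$v(s_m)\le\frac1{2-\gamma}+\frac{(2/\gamma)^m}{\beta\,2^L}\le1 .$$

Consider the auxiliary process that discards all updates of $s_m,\dots,s_{L-1}$. It agrees with the true process until $s_m$ is first visited. In the auxiliary process, $0\le v(s_k)\le1$ at all times for $k\le m$. In particular $\mathcal J(\pi_t)\le1=\beta\mathcal J_\star$. It suffices to show that this process visits $s_m$ with probability at most $C2^{-m}$. From here on, constants depend only on $\gamma$ and $\eta$.

In each $s_k$ with $k<m$, quitting beats continuing by some $D\in[1-\gamma,1]$. Let $\rho$ be the probability of continuing, and let $g=\log\frac{1-\rho}\rho$. An update raises $g$ by $2\eta\rho(1-\rho)D$. It therefore raises $e^g$ by an amount between $\eta(1-\gamma)/2$ and $2\eta e^{\eta/2}$. So $\rho_t(s_k)$ is nonincreasing, is at most $\frac12$, and satisfies

$$\frac c{1+T_t(s_k)}\le\rho_t(s_k)\le\frac C{1+T_t(s_k)}.$$

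We use Chernoff bounds for indicators whose conditional means are bounded below. Each step is in $s_0$ with conditional probability at least $1-\gamma$. Outside an event of probability $Ce^{-c2^j}$, we thus have $n_{2^{j-1}}(s_0)\ge c2^j$ and then $T_{2^j}(s_0)\ge c2^j$.

Since $\rho_t(s_0)\ge c/t$, a given pair of consecutive steps in $[2^i,2^{i+1})$ equals $(s_0,s_1)$ with conditional probability at least $c2^{-i}$. For $i\ge1$, this block therefore contains a visit to $s_1$ with conditional probability at least $c$. Outside an event of probability $Ce^{-cj}$, state $s_1$ has at least $cj$ visits before time $2^{\lfloor j/2\rfloor}$. Each later draw, at time $t$, then selects $s_1$ with probability at least $cj/t$. Hence $T_{2^j}(s_1)\ge cj^2$ outside an event of probability $Ce^{-cj}$.

The expected number of $t\in[2^j,2^{j+1})$ with $S_{t+2}=s_2$ is therefore at most

$$2^j\,\mathbb E\big[\rho_{2^j}(s_0)\rho_{2^j}(s_1)\big]\le C\big(j^{-2}+e^{-cj}+2^je^{-c2^j}\big).$$

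This is summable, so the expected total number of visits to $s_2$ is at most $C$. Each of them continues to $s_m$ with conditional probability at most $2^{2-m}$. ∎

*Proof of Thm. 6.* The expected total weight given to the sample collected at time $i$ is

$$W_i\doteq\sum_{t:\ t-M_t<i\le t}\frac{\eta_t}{M_t}.$$

The compensator of $T_t(s)$ is at most $N_t(s)\doteq\sum_{i<t}W_i\mathbf 1[S_i=s]$, and the two have the same limit. By Lévy's lemma, $N_t(s)\to\infty$ implies both $T_t(s)\to\infty$ and $T_t(s)=O(N_t(s))$.

In case 1, $\eta\le W_i\le\eta M$. In case 2, the sum runs over $i\le t<i/(1-\lambda)$, so $\eta\lambda\le W_i\le\eta/(1-\lambda)+\eta/\lambda$. In both cases (6) holds with $c_t=1$.

In case 3, $W_i=\sum_{t\ge i}\eta_t/t$ is finite, positive and nonincreasing, and $\sum_iW_i=\sum_t\eta_t=\infty$. Take $c_t=W_t$. In a recurrent state, $N_t(s)\to\infty$ and

$$\sum_t\frac{c_t\mathbf 1[S_t=s]}{1+T_t(s)}\ge c\sum_t\frac{N_{t+1}(s)-N_t(s)}{1+N_t(s)}=\infty .$$

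So (6) holds again, and Lemma 3 concludes the proof in all three cases. ∎
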